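# How Small Can the Subsets Be in SP Voting with Partial Preferences?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a true ranking of $m$ alternatives when each voter ranks only $k$ of them and predicts the rankings of others. Known guarantees for *surprisingly popular* (SP) voting on subsets are proved for a uniform prior and a crowd centered on the truth. We allow an unknown prior and an arbitrarily misinformed majority, alongside a minority with Mallows noise, and ask how large $k$ must be.

The answer depends on how the predictions are used. The prediction-normalized vote keeps only the prior expected frequency of each ballot. We prove that no rule which keeps only this information can identify even the top alternative when $k=o(\sqrt m/\log m)$. Above order $\sqrt m$, such rules need $\exp(\Theta(m/k))$ voters, up to a polynomial factor. We then give a new algorithm, *Triple-SP*, which also uses how predictions vary with votes. It recovers the whole ranking from $O(m\log^2m)$ voters with $k=3$. Finally, we show that no algorithm succeeds with $k=2$.

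## 1 Introduction

A crowd's majority can be wrong even when some of its members know the answer. The surprisingly popular algorithm of Prelec, Seung and McCoy [PSM17] addresses this by comparing how often each answer is given with how often it was expected. For rankings there are $m!$ answers, which is too many to ask about. Hosseini, Mandal and Puhan [HMP24] therefore proposed *Partial-SP*, which runs SP on subsets of size $k\ll m$ and combines the results. It performs well in their experiments, and they bound its sample complexity under a uniform prior.

With other priors, restricting to a subset creates a difficulty. The votes on a pair depend on how far apart its members are, as well as on their order. Suppose $a$ is just above $b$, while the prior expects $a$ to be far above $b$. The informed voters are then less unanimous than predicted, and the wrong order becomes surprisingly popular. One may hope that a few more alternatives on the ballot will repair this. We therefore ask:

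> *When the prior is unknown and the majority is misinformed, how many alternatives must each voter see? Does the prediction-normalized vote discard information that would allow smaller subsets?*

**Our Contributions.** Call a rule *surprise-based* if it uses predictions only through the prior expected frequencies of ballots. This class contains the version of Partial-SP analyzed in [HMP24], run with exact predictions. For fixed noise parameters and large $m$, we prove the following.

| Rules | Subset size | Voters needed |
|---|---|---|
| Surprise-based | $k\le c_0\sqrt m/\log m$ | no number suffices |
| Surprise-based | $k\ge C_0\sqrt m$ | $\exp(\Theta(m/k))$, up to a factor $m^3$ |
| All | $k=2$ | no number suffices |
| All | $k=3$ | $O(m\log^2 m)$ |

With polynomially many voters, the necessary and sufficient subset size is thus $\Theta(m/\log m)$ for surprise-based rules, and exactly three for general rules.

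### 1.1 Related Work

**Information Elicitation.** SP was extended to rankings in [HMSS21] and to subsets in [HMP24], which leaves the trade-off between subset size and accuracy open. The closest later work [HMP25] gives sufficient conditions for recovery under concentric mixtures with several groups, and [HMP26] provides an empirical benchmark. These works give no lower bound on the subset size. Chen, Mueller-Frank and Pai [CMP21] show that prediction normalization can fail with more than two states. Their procedure, like that of Libgober [Lib21], uses beliefs over the entire state space. Our voters report on six ballots, while there are $m!$ states.

**Aggregation of Partial Preferences.** Bentert and Skowron [BS20] and Halpern, Hossain and Tucker-Foltz [HHT24] study which voting rules can be computed from rankings of subsets. As in [HHT24], our hard instances differ by an exchange of two labels. Ours must also arise from Mallows noise and agree in the voters' expectations. Liu and Moitra [LM21] show that small subsets limit the accuracy of robust Mallows estimation. None of these models includes predictions.

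**Techniques.** Our lower bound controls sensitivity through Markov's polynomial inequality, in the manner of Nisan and Szegedy [NS94]. The matching upper bound uses a test on adjacent pairs similar to those of [LM18]. It estimates that test as in lossy population recovery [MS13], with the smoothing of Orlitsky, Suresh and Wu [OSW16].

## 2 Model

Let $A$ be a set of $m$ alternatives, $\mathcal L(T)$ the set of rankings of $T\subseteq A$, and $U$ the uniform distribution on $\mathcal L(A)$. The Mallows distribution with center $\rho$ is $M_\rho(\sigma)\propto\phi^{d(\sigma,\rho)}$, where $d$ is the Kendall-Tau distance. We write $\mu(u)$ for the mean of a function $u$ under $\mu$, and $M_P=\mathbb E_{\rho\sim P}M_\rho$.

The ground truth $\pi^\star$ is drawn from a prior $P$. Given $\pi^\star$, voters independently observe rankings from

$$\mathrm{Pr}_s(\cdot\mid\pi^\star)=p\,M_{\pi^\star}+(1-p)\,\nu. \tag{1}$$

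A fraction $p$ of the voters is informed. The rest follow an arbitrary distribution $\nu$ that does not depend on the truth. Taking $\nu=U$ gives the concentric mixture of [HMP24] with non-expert dispersion $1$. Other choices of $\nu$ describe shared misconceptions. Voters know $P$ and (1), while the aggregator knows neither $P$ nor $\nu$.

### 2.1 Elicitation Formats

Each voter is shown one subset $T$ and reports her ranking restricted to $T$. Subsets may be chosen adaptively. For $\sigma,\sigma'\in\mathcal L(T)$, let

$$f_T(\sigma)=\mathrm{Pr}_s(\sigma\mid\pi^\star),\qquad \bar f_T(\sigma)=\mathbb E_{\rho\sim P}\,\mathrm{Pr}_s(\sigma\mid\rho),$$

$$G_T(\sigma,\sigma')=\mathbb E_{\rho\sim P}\big[\mathrm{Pr}_s(\sigma\mid\rho)\,\mathrm{Pr}_s(\sigma'\mid\rho)\big].$$

As in [HMP25], the *prediction* of a voter with ballot $\sigma$ is her posterior on another voter's ballot, $g_T(\sigma'\mid\sigma)=G_T(\sigma,\sigma')/\bar f_T(\sigma)$. In the *exact* format she reports this distribution. In the *sampled* format, which is the one analyzed in [HMP24], she reports one ranking drawn from it. We omit the subscript $T$ when it is clear.

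## 3 Aggregation Algorithms for Partial Preferences

**Surprise-based rules.** Since $G$ is symmetric,

$$\sum_{\sigma'}\frac{g(\sigma'\mid\sigma)}{g(\sigma\mid\sigma')}=\frac1{\bar f(\sigma)}. \tag{2}$$

The prediction-normalized vote of $\sigma$ is therefore $f(\sigma)/\bar f(\sigma)$.

A rule is *surprise-based with subset size $k$* if it is given $\bar f_T$ exactly for every $|T|\le k$, collects votes on subsets of size at most $k$, and has no other access to predictions. By (2), this covers maximizing the exact prediction-normalized vote on each subset and then applying any voting rule. The subsets may be chosen in any way that does not use the truth.

**Triple-SP.** To compare $a$ and $b$, repeat the following trial.

1. Choose $c\notin\{a,b\}$ uniformly. Collect votes and predictions on $\{a,b,c\}$, and estimate $f$ and $g$. Obtain $\bar f$ from (2), and $G$ from $G(\sigma,\sigma')=\bar f(\sigma)g(\sigma'\mid\sigma)$.
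2. Of the two orders of $\{a,c\}$, take the one with the larger value of $f-\bar f$. Let $w$ be its indicator.
3. Let $\chi(\sigma)=1$ if $a\succ_\sigma b$, and $\chi(\sigma)=-1$ otherwise. Compute
$$\Gamma(w)=\sum_{\sigma,\sigma'}G(\sigma,\sigma')\big[\chi(\sigma)w(\sigma)-f(\chi w)\big]\big[w(\sigma')-f(w)\big]. \tag{3}$$

Estimates are clipped to $[-2,2]$, and set to $0$ when undefined. Declare $a\succ b$ if their average is positive, and $b\succ a$ otherwise. Run merge sort with these comparisons.

The third alternative isolates the informed voters. It is usually far from $a$, so they are almost unanimous about $\{a,c\}$. In a hypothetical world where this pair is reversed, they abandon the ballots with $w=1$, while everyone else stays. The abandoned ballots reveal how they actually split on $\{a,b\}$.

## 4 Analysis of Sample Complexity

Fix $\phi\in(0,1)$, $p\in(0,1/3]$ and $0<\eta\le\phi(1-\phi)/4$. Constants may depend on these three numbers, and rules may know them. We assume that no comparison is certain in advance and that some voters guess.

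**Assumption 1.** For all distinct $a,b$ we have $P(a\succ b)\ge\eta$. Moreover, $(1-p)\nu\ge\eta U$ pointwise.

A rule *succeeds* if it is correct with probability at least $2/3$ for every $(P,\nu)$ satisfying Assumption 1 and every $\pi^\star$ in the support of $P$. The following theorems hold for all sufficiently large $m$, with suitable constants $c_0,C_0>0$.

**Theorem 1.** *A surprise-based rule with subset size $k$ that succeeds in finding the top alternative needs at least*
$$\tfrac12\exp\big(c_0\min\{m/k,\sqrt m\}\big)$$
*voters. If $k\le c_0\sqrt m/\log m$, no such rule exists.*

The hard instances do not rely on an unlikely truth: in each of them, the truth has prior probability at least $1/2$. The proof appears in Appendix A.1. Its main step, Lemma 1, shows that statistics of small subsets can barely distinguish a noiseless boundary in a ranking from a few random alternatives placed there.

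The exponent $m/k$ is tight.

**Theorem 2.** *If $C_0\sqrt m\le k\le m$, some surprise-based rule succeeds in finding the whole ranking with $m^3\exp(C_0m/k)$ voters.*

**Corollary 1.** *A surprise-based rule can succeed with polynomially many voters if and only if $k=\Omega(m/\log m)$.*

These results are compatible with the experiments of [HMP24]. Let $w$ indicate the false order of a pair. Then
$$\bar f(w)-f(w)=p\big(M_P(w)-M_{\pi^\star}(w)\big)\ge p\big(\eta/2-M_{\pi^\star}(w)\big).$$
Pairwise SP is thus correct on pairs that informed voters rarely reverse. The experimental design spaces alternatives six places apart in the truth, which favors such pairs. Under a uniform prior $M_P(w)=1/2$, and pairwise SP is correct on every pair.

The next theorem shows that the barrier disappears once the rest of the prediction is used.

**Theorem 3.** *Under Assumption 1, Triple-SP recovers $\pi^\star$ with probability at least $1-\delta$ from $O(m\log m\,\log(m/\delta))$ voters in the sampled format. This remains true if the informed voters follow any concentric mixture of Mallows models with dispersions at most $\phi$.*

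Each of these voters gives one of $36$ reports, so $\Omega(m\log m)$ voters are necessary in this format. The subset size cannot be improved at all.

**Theorem 4.** *No rule that elicits votes and exact predictions on pairs succeeds in finding the top alternative, with any number of voters.*

## 5 Discussion and Future Work

Normalizing by predictions loses information that is essential on small subsets. Triple-SP recovers it from the same kind of reports that Partial-SP uses.

Our results have several limits. We do not determine whether surprise-based rules can succeed at all for $k$ between the orders $\sqrt m/\log m$ and $\sqrt m$. Theorem 2 is meant to show tightness: its rule takes exponential time and receives $\bar f$ for free. For $k\ge3$, Theorem 1 does not cover every SP variant, such as the ordinal heuristics in the experiments of [HMP24]. Finally, our guarantees are for large $m$ and Bayesian voters. Testing Triple-SP on human predictions is a natural next step.

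## References

- [AS64] M. Abramowitz, I. Stegun. *Handbook of Mathematical Functions*. 1964.
- [BS20] M. Bentert, P. Skowron. Comparing election methods where each voter ranks only few candidates. arXiv:1901.10848.
- [CMP21] Y.-C. Chen, M. Mueller-Frank, M. Pai. The wisdom of the crowd and higher-order beliefs. arXiv:2102.02666.
- [DPR04] J.-P. Doignon, A. Pekeč, M. Regenwetter. The repeated insertion model for rankings. *Psychometrika*, 2004.
- [GO10] A. Gnedin, G. Olshanski. $q$-exchangeability via quasi-invariance. arXiv:0907.3275.
- [HHT24] D. Halpern, S. Hossain, J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. arXiv:2402.11104.
- [HMP24] H. Hosseini, D. Mandal, A. Puhan. The surprising effectiveness of SP voting with partial preferences. arXiv:2406.00870.
- [HMP25] H. Hosseini, D. Mandal, A. Puhan. Surprisingly popular voting for concentric rank-order models. arXiv:2411.08367.
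- [HMP26] H. Hosseini, D. Mandal, A. Puhan. SP-Rank: A dataset for ranked preferences with secondary information. arXiv:2601.05253.
- [HMSS21] H. Hosseini, D. Mandal, N. Shah, K. Shi. Surprisingly popular voting recovers rankings, surprisingly! arXiv:2105.09386.
- [Lib21] J. Libgober. Identifying wisdom (of the crowd): A regression approach. arXiv:2105.07097.
- [LM18] A. Liu, A. Moitra. Efficiently learning mixtures of Mallows models. FOCS 2018.
- [LM21] A. Liu, A. Moitra. Robust voting rules from algorithmic robust statistics. arXiv:2112.06380.
- [MS13] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS 2013.
- [NS94] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
- [OSW16] A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
- [PSM17] D. Prelec, H. S. Seung, J. McCoy. A solution to the single-question crowd wisdom problem. *Nature*, 2017.

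# Appendix

## A Missing Proofs

Write $(q)_n=\prod_{i=1}^n(1-q^i)$, and let $\operatorname{inv}(\omega)$ count the inversions of a word $\omega$. MacMahon's formula states that, over words with $n_i$ copies of each letter $i$,
$$\sum_\omega q^{\operatorname{inv}(\omega)}=\frac{(q)_{\sum_i n_i}}{\prod_i(q)_{n_i}}. \tag{4}$$

We use four standard properties of the Mallows model.

- **(M1)** The first entry is the $i$-th alternative of the center with probability proportional to $\phi^{i-1}$. Given that entry, the rest is Mallows around the rest of the center. The symmetric statement holds for the last entry.
- **(M2)** If the center is a concatenation of lists, the induced orders on those lists are independent Mallows rankings. They are independent of the word $\omega$ recording how the lists interleave, which has probability proportional to $\phi^{\operatorname{inv}(\omega)}$.
- **(M3)** If $a\succ_\rho b$, then $M_\rho(b\succ a)\le\phi M_\rho(a\succ b)$.
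- **(M4)** The expected number of alternatives whose order with a given alternative is reversed is at most $\kappa=2\phi/(1-\phi)$.

### A.1 Proof of Theorem 1

A *test* is a family of functions $u_T:\mathcal L(T)\to\mathbb R$, for $|T|\le k$. It defines
$$u(\sigma)=\sum_Tu_T(\sigma|_T),\qquad \|u\|=\sum_T\max|u_T|.$$

A *block law with $j$ cuts* is specified by splitting a ranking into $j+1$ consecutive, possibly empty, blocks. To sample from it, apply Mallows noise to each block independently and concatenate the results. Let $N_j=N_j(u)$ be the maximum of $|\mathcal C(u)|$ over block laws $\mathcal C$ with $j$ cuts. Then $N_0=\max_\rho|M_\rho(u)|$ and $N_0\le N_1\le\dots\le\|u\|$.

Put $K=\max\{k,\lceil\sqrt m\rceil\}$. The following lemma is proved in Appendix A.2.

**Lemma 1 (Cut Lemma).** *For every $\epsilon>0$ there is $c_1>0$ such that, for all large $m$ and with $D=\lfloor c_1m/K\rfloor$, every test satisfies*
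$$N_j\le(1+\epsilon)^j\max\{N_0,\ e^{-D}\|u\|\}\qquad\text{for all }j\ge0.$$

We apply it with $\epsilon=\theta:=\phi(1-\phi)$.

**Step 1: removing the error term for small $k$.** For $W\subseteq A$, let $F_\sigma(W)$ be the mean of $u$ when $W$ is ranked first, in the order given by $\sigma$, and the rest follows in uniformly random order. The contribution of $u_T$ depends on $W$ only through $W\cap T$. Möbius inversion therefore gives
$$u(\sigma)=F_\sigma(A)=\sum_{|T|\le k}\ \sum_{W\subseteq T}(-1)^{|T\setminus W|}F_\sigma(W).$$

The inner sum depends only on $\sigma|_T$. A uniformly random order is a mixture of Mallows laws, so $|F_\sigma(W)|\le N_k$ when $|W|\le k$. Hence the same function is represented by a test with $\|u\|\le(2m+1)^kN_k$.

If $k\le c_0\sqrt m/\log m$ with $c_0$ small, then $e^{-D}(2m+1)^k2^k\le1/2$. For this representation, Lemma 1 gives
$$e^{-D}\|u\|\le\tfrac12\max\{N_0,\ e^{-D}\|u\|\},$$
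so the maximum equals $N_0$. The numbers $N_j$ do not depend on the representation.

Set $\xi=0$ in this range of $k$, and $\xi=e^{-D}$ otherwise. In both cases, every test satisfies
$$N_1\le(1+\theta)\big(N_0+\xi\|u\|\big). \tag{5}$$

**Step 2: the prior.** Fix a ranking $\pi$ that begins with $a,b$. Let $\tau$ exchange the labels $a$ and $b$, and put $\Lambda_\rho=M_\rho-M_{\tau\rho}$.

Given a test $u$, let $v=u-u\circ\tau$. Then $\|v\|\le2\|u\|$ and $M_\rho(v)=\Lambda_\rho(u)$. Since $\Lambda_{\tau\rho}=-\Lambda_\rho$, we also have $N_0(v)=\max_\rho\Lambda_\rho(u)$.

Conditioning on the first entry writes $M_\pi$ as a mixture of block laws with one cut. The laws that begin with $a$ and with $b$ are exchanged by $\tau$, so they give opposite values to $v$. By (M1), each has weight at least $\theta$. Thus $M_\pi(v)\le(1-2\theta)N_1(v)$, and (5) gives
$$\Lambda_\pi(u)\le(1-\theta)\max_\rho\Lambda_\rho(u)+2\xi\|u\|.$$

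Identify a signed measure $\mu$ with its marginals on sets of size at most $k$. The norm dual to $\|u\|$ is $\|\mu\|_*=\max_{|T|\le k}\|\mu|_T\|_1$. The right side above is the support function of $(1-\theta)\operatorname{conv}\{\Lambda_\rho\}$ plus a ball of radius $2\xi$. By convex separation, some distribution $P_0$ satisfies $\|\Lambda_\pi-(1-\theta)\Lambda_{P_0}\|_*\le2\xi$, where $\Lambda_{P_0}=\mathbb E_{\rho\sim P_0}\Lambda_\rho$.

Let
$$P=\tfrac12\delta_\pi+\tfrac{1-\theta}2P_0+\tfrac\theta2U.$$
Since $\Lambda_U=0$, we obtain
$$\|\Lambda_\pi-\Lambda_P\|_*\le\xi. \tag{6}$$

**Step 3: two instances.** Consider the following instances.

| | Truth | Prior | $(1-p)\nu$ |
|---|---|---|---|
| First | $\pi$ | $P$ | $pM_{\tau P}+(1-2p)U$ |
| Second | $\tau\pi$ | $\tau P$ | $pM_P+(1-2p)U$ |

Both satisfy Assumption 1, because $\theta/4\ge\eta$ and $1-2p\ge\eta$. Their top alternatives differ, but they have the same
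$$\bar f=pM_P+pM_{\tau P}+(1-2p)U.$$

Their vote distributions differ by $p(\Lambda_\pi-\Lambda_P)$. By (6), the total variation distance on each allowed subset is at most $\xi/6$. Coupling one voter at a time, the transcripts of any surprise-based rule with $n$ voters are within distance $n\xi/6$.

Success on both instances requires $n\xi/6\ge1/3$. This is impossible when $\xi=0$. Otherwise it gives $n\ge2e^D$, which implies the stated bound. ∎

### A.2 Cut Lemma

We first show that moving a random alternative to a cut has little effect.

**Lemma 2.** *There are $c_2,C_2>0$, depending only on $\phi$, with the following property. Fix a block law $\mathcal C$ with $j$ cuts, and fix one of its cuts. Obtain $\mathcal C^x$ by deleting $x$ from its block and placing it at that cut as a singleton block. Then, for every integer $1\le D\le c_2K$,*
$$\Big|\frac1m\sum_{x\in A}\mathcal C^x(u)-\mathcal C(u)\Big|\le C_2\frac{KD}m\big(N_{j+1}+e^{-D}\|u\|\big).$$

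*Proof.* Obtain $\mathcal C^S$ by moving the set $S$ to the cut as one block, in uniformly random order. Define the polynomial
$$\Phi(z)=\sum_{S\subseteq A}z^{|S|}(1-z)^{m-|S|}\,\mathcal C^S(u).$$
Then $|\Phi|\le N_{j+1}$ on $[0,1]$, and $\Phi'(0)=\sum_x(\mathcal C^x(u)-\mathcal C(u))$. We claim that there are $z_0\in(0,1)$ and $C_3$, depending only on $\phi$, such that
$$|\Phi(z)|\le\|u\|\,e^{C_3K|z|}\qquad\text{for complex }|z|\le z_0. \tag{7}$$

*Sampling a block.* We use repeated insertion [DPR04] with untruncated geometric variables, as in [GO10]. Give each alternative $x$ an independent variable $H_x$, with $\Pr(H_x=h)=(1-\phi)\phi^h$ for $h\ge0$. Start from an infinite list of blanks. Insert the block's alternatives from last to first, placing $x$ with exactly $H_x$ entries above it. Then delete the blanks.

The sum of the $H_x$ equals the distance to the center plus a quantity that depends only on the set of occupied places. The result is therefore Mallows. We order the moved set $S$ by an independent uniform ranking of $A$.

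*Finding the order of $T$.* Fix a set $T$ with $|T|\le k$. Fix the uniform ranking and the values $(H_x)_{x\in T}$, and put $h=\sum_{x\in T}H_x$. Call $x\notin T$ *good* if $x\notin S$ and $H_x=0$.

We determine the order of $T$ by adaptive queries. First query $T\cap S$. Then, for each $a\in T\setminus S$, read the alternatives that follow $a$ in its original block, until $H_a$ good ones have been read or the block ends. Reading $x\notin T$ queries $H_x$ and whether $x\in S$, unless these are already known.

Suppose $b\in T\setminus S$ follows $a$ in that block. If $b$ was reached, every insertion from $b$ to $a$ is known, and so is their relative order. If it was not, at least $H_a$ entries were placed on top between the two insertions, so $a$ lands above $b$. All other pairs in $T$ are ordered by the blocks and the uniform ranking. Note that no query is made once $h$ good alternatives have been found.

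*Summing the weights.* Give membership in $S$ weight $z$, and non-membership weight $1-z$. Unqueried alternatives sum out to $1$. So the contribution of $u_T$ is at most $\max|u_T|$ times the total absolute weight of the leaves of the query tree.

Querying $T\cap S$ contributes a factor of at most $(1+2|z|)^{|T|}$. In each later query, the good answer has absolute weight at most $\alpha=(1+|z|)(1-\phi)$. The other answers have total absolute weight at most $\beta=|z|+(1+|z|)\phi$.

For small $|z|$, the ratio $\psi=\alpha/(1-\beta)$ satisfies $1\le\psi\le1+O(|z|)$. Since $\psi^h=\alpha\psi^{h-1}+\beta\psi^h$, induction on the depth of the tree bounds the weight of the later queries by $\psi^h$. Averaging over $(H_x)_{x\in T}$ gives the bound
$$\Big((1+2|z|)\,\frac{1-\phi}{1-\phi\psi}\Big)^{|T|}\le e^{C_3K|z|}.$$
Summing over $T$ proves (7).

*Bounding the derivative.* Take $c_2=C_3z_0$ and $R=D/(C_3K)\le z_0$. By Cauchy's estimate, the $i$-th coefficient of $\Phi$ is at most $\|u\|e^DR^{-i}$ in absolute value. On $[0,R/e^2]$, the degree-$D$ Taylor polynomial is therefore within $e^{-D}\|u\|$ of $\Phi$. It has the same derivative at $0$.

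Markov's inequality states that a polynomial of degree $D$, bounded by $B$ on an interval of length $\ell$, has derivative at most $2D^2B/\ell$ in absolute value there. Hence
$$|\Phi'(0)|\le2e^2C_3KD\big(N_{j+1}+e^{-D}\|u\|\big).$$
Dividing by $m$ proves the lemma. ∎

*Proof of Lemma 1.* We may assume $(1+\epsilon)^3\le\phi^{-1/3}$. We may also assume $D\ge1$, since otherwise $N_j\le\|u\|$ suffices. We will choose $c_1\le c_2$. Since $K^2\ge m$, this ensures $D\le c_2K$, so Lemma 2 applies.

Choose $j$ to maximize $(1+\epsilon)^{-j}N_j$. If $j=0$, we are done. Otherwise,
$$N_{j+i}\le(1+\epsilon)^iN_j\qquad\text{for all }i\ge-1, \tag{8}$$
and it suffices to prove $N_j\le e^{-D}\|u\|$.

Put $\epsilon'=\epsilon/(8(1+\epsilon))$. Choose an integer $r\ge1$ with $\phi^{r/3}(\phi^{1/3})_\infty^{-2}\le\epsilon'$. For words in the letters $0,1,2$ with any fixed multiplicities, (4) gives
$$\sum_{\operatorname{inv}(\omega)\ge r}\phi^{\operatorname{inv}(\omega)}(1+\epsilon)^{3\operatorname{inv}(\omega)}\le\phi^{r/3}\sum_\omega\phi^{\operatorname{inv}(\omega)/3}\le\epsilon'. \tag{9}$$

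*Replacing a cut by a buffer.* Let $\mathcal C$ attain $N_j$, and let $B,B'$ be the blocks on the two sides of one of its cuts. Choose a uniformly random list $S$ of $r$ distinct alternatives, and delete them from their blocks. Let $B_-,B'_-$ be what remains of $B,B'$. Replace these two blocks by the single block $B_-SB'_-$.

The resulting law $\mathcal Q$ is a mixture of block laws with $j-1$ cuts, so $|\mathcal Q(u)|\le N_{j-1}$. We show that $\mathcal Q(u)$ is close to $\mathcal C(u)$.

Let $\omega$ record how $B_-,S,B'_-$ interleave, using the letters $0,1,2$ respectively. Put $i=\operatorname{inv}(\omega)$. All but the last $i$ zeros precede every nonzero letter. Likewise, all but the first $i$ twos follow every letter other than $2$.

*Words with $i\ge r$.* Condition on $S$ and $\omega$, and on the alternatives occupying the ones, the last $i$ zeros and the first $i$ twos. By (M1) and (M2), we obtain a block law with at most $j+r+2i\le j+3i$ cuts. The probability of $\omega$ given $S$ is at most $\phi^i$. By (8) and (9), these words contribute at most $\epsilon'N_j$ in absolute value to $\mathcal Q(u)$.

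*Words with $i<r$.* No $2$ precedes a $0$, since that would force at least $r+1$ inversions. Let $\tilde S$ be the order of $S$ in the vote. Let $X$ list the last $\min\{r,|B_-|\}$ entries of the induced order on $B_-$. Let $X'$ list the first $\min\{r,|B'_-|\}$ entries of the induced order on $B'_-$.

Given $(\tilde S,\omega,X,X')$, the vote has a block law $\mathcal D$ with at most $j+3r$ cuts, constructed as follows.

1. Start from $\mathcal C$. Split off $X$ and $X'$ as singleton blocks on the two sides of the chosen cut. Call the result $\mathcal C_{X,X'}$.
2. Move the entries of $\tilde S$, one at a time, to the cuts prescribed by $\omega$.

This construction ignores the leading zeros and trailing twos of $\omega$, so we identify words that differ only in those.

*An ideal quadruple.* In the ideal version, the four components are independent. The entries of $\tilde S$ are independent uniform alternatives, and $\omega,X,X'$ have the laws computed from $B,B'$ in place of $B_-,B'_-$. The construction of $\mathcal D$ still makes sense, because a move may leave an empty block behind.

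We claim that the actual and ideal quadruples are at total variation distance $o(1)$ as $m\to\infty$, uniformly in $\mathcal C$. The actual $\tilde S$ is a uniform list of distinct alternatives, so it is within $r^2/m$ of the ideal one. Given $\tilde S$, the other three components are independent by (M2).

Put $\ell=\lceil\sqrt m\rceil$. With probability $1-O(r\ell/m)$, the list $\tilde S$ avoids the last $\ell$ alternatives of $B$ and the first $\ell$ of $B'$. In that case, either $B_-=B$, or both lists have length at least $\ell$ and share their last $\ell$ entries. The analogous statement holds for $B'$. By (M1), the two laws of $X$ differ by $O(r\phi^{\ell-r})$, and so do the two laws of $X'$. The actual law of $\omega$ is the ideal law conditioned on a set of words. By (4), this set has probability $1-O(\phi^\ell)$. The claim follows.

*Conclusion.* In the ideal version, fix $X,X'$ and a word $\omega$ with $\operatorname{inv}(\omega)<r$. Applying Lemma 2 to each of the $r$ moves gives
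$$\big|\mathbb E_{\tilde S}\,\mathcal D(u)-\mathcal C_{X,X'}(u)\big|\le rC_2c_1\big(N_{j+3r}+e^{-D}\|u\|\big).$$
By (M1), the average of $\mathcal C_{X,X'}$ over $X,X'$ is $\mathcal C$. By (9), the ideal word has $\operatorname{inv}(\omega)\ge r$ with probability at most $\epsilon'$. Collecting all terms,
$$N_j\le N_{j-1}+2\epsilon'N_j+o(1)N_{j+3r}+rC_2c_1\big(N_{j+3r}+e^{-D}\|u\|\big).$$

Choose $c_1$ so that $rC_2c_1(1+\epsilon)^{3r}\le\epsilon'$. For large $m$, (8) then gives
$$N_j-N_{j-1}\le4\epsilon'N_j+\epsilon'e^{-D}\|u\|.$$
But (8) with $i=-1$ gives $N_j-N_{j-1}\ge8\epsilon'N_j$. Hence $N_j\le e^{-D}\|u\|$. ∎

### A.3 Proof of Theorem 2

**A test for each pair.** Fix an ordered pair $(a,b)$ and a set $S\subseteq A\setminus\{a,b\}$. Call another alternative *misplaced* if it lies in $S$ and is not above both $a$ and $b$, or lies outside $S$ and is not below both. Let $X(\sigma)$ count the misplaced alternatives, and define
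$$u_S=\big(\mathbf 1[a\succ b]-\phi\,\mathbf 1[b\succ a]\big)\,\mathbf 1[X=0].$$

When $X=0$, the alternatives $a$ and $b$ are adjacent. Exchanging them shows that $M_\rho(u_S)=0$ if $b\succ_\rho a$.

If $a\succ_\rho b$, then $M_\rho(u_S)=(1-\phi^2)\phi^i/Z$. Here $i$ counts the pairs on which $\rho$ disagrees with the ordered partition $(S,a,b,\text{rest})$. By (4),
$$Z=\frac{(\phi)_m}{(\phi)_{|S|}(1-\phi)^2(\phi)_{m-|S|-2}}\le\frac1{(1-\phi)^2(\phi)_\infty}.$$

Consider the surprise $(f-\bar f)(u_S)=p\big(M_{\pi^\star}(u_S)-M_P(u_S)\big)$. If $b\succ_{\pi^\star}a$, it is at most $0$ for every $S$. If $\pi^\star$ begins with the set $S$, followed by $a$ and then $b$, it is at least
$$\delta_0=p\eta(1-\phi^2)(1-\phi)^2(\phi)_\infty,$$
because $P(b\succ a)\ge\eta$.

Suppose we can estimate all these surprises with error less than $\delta_0/2$. Accept $a\succ b$ whenever the estimate for some $S$ exceeds $\delta_0/2$. Every accepted comparison is then true, and every consecutive comparison of $\pi^\star$ is accepted. This determines $\pi^\star$.

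**Estimation from subsets.** Form $T$ from $a$, $b$ and each other alternative independently with probability $\lambda=(k-2)/(2m)$. The number $Y$ of misplaced alternatives in $T$ is visible in the ballot. Given the full ranking, it is $\mathrm{Binomial}(X,\lambda)$.

Choose a constant $s$ with $4e^{-s/2}\le\delta_0/4$, and let $L\sim\mathrm{Poisson}(s)$. Following [OSW16], put
$$h(y)=\Big(-\frac{1-\lambda}\lambda\Big)^y\Pr(L\ge y).$$
Then $h(0)=1$ and $|h|\le\mathbb E\,\lambda^{-L}\le e^{s/\lambda}$. For $X\ge1$,
$$\mathbb E\,h(Y)=(1-\lambda)^X\,\mathbb E\Big[(-1)^L\binom{X-1}L\Big]=(1-\lambda)^Xe^{-s}\,\mathsf L_{X-1}(s),$$
where $\mathsf L_n$ is the Laguerre polynomial. Since $|\mathsf L_n(s)|\le e^{s/2}$ for $s\ge0$ [AS64, 22.14.12], this has absolute value at most $e^{-s/2}$.

Define $\hat u_S$ like $u_S$, with $h(Y)$ in place of $\mathbf 1[X=0]$. If $|T|\le k$, collect a ballot $\sigma$ and record $\hat u_S(\sigma)-\bar f_T(\hat u_S)$ for every $S$. Otherwise record $0$.

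By Chernoff's bound, $\Pr(|T|>k)\le e^{-(k-2)/6}$. For $k\ge C_0\sqrt m$ with $C_0$ large, we have $e^{s/\lambda-(k-2)/6}\le e^{-s/2}$. Each recorded value therefore has bias at most $4e^{-s/2}\le\delta_0/4$, and absolute value at most $2e^{s/\lambda}$.

Apply Hoeffding's inequality and a union bound over the at most $m^22^m$ choices of $(a,b,S)$. With $O(me^{2s/\lambda})$ voters per pair, all sampling errors are below $\delta_0/4$ with probability at least $2/3$. The total is at most $m^3e^{C_0m/k}$ for $C_0$ large. ∎

### A.4 Proof of Theorem 3

We use only (M3) and (M4), which also hold for the mixtures in the statement. Fix $a,b$, and put $y=M_{\pi^\star}(\chi)$. By (M3), the sign of $y$ gives their true order, and $|y|\ge\gamma:=(1-\phi)/(1+\phi)$.

Fix $c$, and put $\Delta_\rho=M_\rho-M_{\pi^\star}$. The distribution $\nu$ cancels in (3), leaving
$$\Gamma(w)=p^2\,\mathbb E_{\rho\sim P}\big[\Delta_\rho(\chi w)\,\Delta_\rho(w)\big].$$

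Let $I_\rho$ indicate that $\rho$ and $\pi^\star$ disagree on $\{a,c\}$, and put $r_c=\mathbb EI_\rho\ge\eta$. Let $\varepsilon_\rho$ be the probability that $M_\rho$ reverses this pair relative to $\rho$, plus the corresponding probability for $\pi^\star$. Put $\bar\varepsilon_c=\mathbb E\varepsilon_\rho$. By (M4), $\sum_c\bar\varepsilon_c\le2\kappa$.

We claim that, for any $\zeta\ge0$ and either order $w$ of $\{a,c\}$,
$$f(w)-\bar f(w)\ge-\zeta\quad\Longrightarrow\quad|\Gamma(w)-p^2yr_c|\le5p^2\bar\varepsilon_c+3\zeta. \tag{10}$$

*If $w$ is the true order,* then $|\Delta_\rho(w)+I_\rho|\le\varepsilon_\rho$. When $I_\rho=1$, we also have $|\Delta_\rho(\chi w)+y|\le\varepsilon_\rho$. Now
$$\Delta_\rho(\chi w)\Delta_\rho(w)-yI_\rho=\Delta_\rho(\chi w)\big(\Delta_\rho(w)+I_\rho\big)-I_\rho\big(\Delta_\rho(\chi w)+y\big).$$
Since $|\Delta_\rho(\chi w)|\le2$, this is at most $3\varepsilon_\rho$ in absolute value. Taking expectations proves (10).

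*If $w$ is the false order,* then $|\Delta_\rho(w)-I_\rho|\le\varepsilon_\rho$. The hypothesis of (10) gives $\zeta\ge p\,\mathbb E\Delta_\rho(w)\ge p(r_c-\bar\varepsilon_c)$. Hence
$$|\Gamma(w)-p^2yr_c|\le p^2\big(2(r_c+\bar\varepsilon_c)+r_c\big)\le5p^2\bar\varepsilon_c+3\zeta.$$

**Sampling.** Set $\zeta=p^2\gamma\eta/28$. By Assumption 1, every entry of $f$ and $g$ on a triple is at least $\eta/6$. The surprises and the two possible values of $\Gamma$ are Lipschitz functions of $(f,g)$ on the region where all entries lie in $[\eta/12,1]$. By Hoeffding's inequality, a constant number of voters estimates all of them to within $\zeta$, with probability at least $1-\zeta$.

On this event, the selected $w$ satisfies the hypothesis of (10). Outside it, the clipped estimate $\hat\Gamma$ differs from $p^2yr_c$ by at most $3$. Therefore
$$\big|\mathbb E[\hat\Gamma\mid c]-p^2yr_c\big|\le5p^2\bar\varepsilon_c+7\zeta.$$

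Averaging over $c$ gives, for $m\ge2+20\kappa/(\gamma\eta)$,
$$\operatorname{sign}(y)\,\mathbb E\hat\Gamma\ \ge\ p^2\gamma\eta-\frac{10p^2\kappa}{m-2}-7\zeta\ \ge\ \frac{p^2\gamma\eta}4.$$

So $O(\log(m/\delta))$ independent trials make a comparison correct with probability at least $1-\delta/m^2$. Merge sort makes $O(m\log m)$ comparisons, and fewer than $m^2$. A union bound completes the proof. ∎

### A.5 Proof of Theorem 4

For $k=2$ and large $m$, Appendix A.1 gives a prior $P\ge\frac\theta2U$ with $\Lambda_P=\Lambda_\pi$ on all pairs. Let $\mathsf r$ reverse a ranking. It commutes with $\tau$, and
$$M_{\mathsf r\rho}(x\succ x')=1-M_\rho(x\succ x')$$
for every pair $x,x'$. It follows that $\Lambda_{\tau\mathsf r\rho}=\Lambda_\rho$ on pairs.

Thus $\tilde P=\frac12(P+\tau\mathsf rP)$ also satisfies $\Lambda_{\tilde P}=\Lambda_\pi$ on pairs, and $\tilde P\ge\frac\theta2U$. Use $\tilde P$ in Step 3 of Appendix A.1. The two instances then have the same $f$ and the same $\bar f$ on every pair.

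On a pair, $G$ is determined by $\bar f$ and the entry
$$G(x\succ x',\,x\succ x')=\bar f(x\succ x')^2+p^2\operatorname{Var}_\rho M_\rho(x\succ x'),$$
where $\rho$ is drawn from the prior. The two priors are $\tilde P$ and $\tau\tilde P=\mathsf r\tilde P$, and reversal preserves this variance.

The instances therefore have identical vote distributions and identical predictions on every pair, but different top alternatives. Every rule errs with probability at least $1/2$ on one of them. ∎
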